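# The Best Matrix-Valued Correction Costs Little More to Find Than to Use: Block-Diagonal Designs for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-valued penalties can remove ill-conditioning from equality-constrained problems, but a good matrix has to be found first. We determine the cost of finding the best one, up to logarithmic factors, for block-diagonal matrices with blocks of size at most $b$. Let $B$ be the constraint Jacobian, and let $\chi_*$ be the smallest condition number that such a matrix can give it. We compute a $(1+\varepsilon)$-optimal matrix from $\widetilde O(b\chi_*)$ products with $BB^\top$, and we prove that randomized algorithms need $\Omega(b\chi_*)$ such products in the worst case. The case $b=1$ is the classical problem of optimal diagonal preconditioning. There the previous bound was $\widetilde O(\chi_*^3)$, and $\widetilde O(\chi_*)$ was known only under a conjecture on semidefinite programming. As a consequence, every positive definite linear system can be solved, up to logarithms, within the conjugate-gradient bound for its best diagonal preconditioner. We also give a closed-form, single-loop primal–dual method that uses the computed matrix on nonconvex problems with nonlinear constraints. Under second-order sufficiency with condition number $\kappa$, its local rate is $1-\Omega(1/(\chi_*\sqrt\kappa))$. It evaluates no Hessian and no pseudoinverse.

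## 1 Introduction

First-order primal–dual methods for

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad h(x)=0,\qquad h:\mathbb R^d\to\mathbb R^m,$$

slow down when the constraint Jacobian $B$ is ill-conditioned. Even for a strongly convex objective and affine constraints, the optimal number of Jacobian products for linear-span methods is proportional to $\operatorname{cond}(B)$ [3]. The usual remedy is to weight the residual by a matrix $C\succ0$, as in the penalty $\frac12h^\top Ch$. This replaces $B$ by $C^{1/2}B$.

Ramirez and Lacoste-Julien [2] showed that scalar augmentation and scalar dual optimism generate the same primal iterates. Zhao [1] extended this identity to matrices, so that the trajectory depends on one total correction matrix. The design rule in [1] builds that matrix from the Lagrangian Hessian and the pseudoinverse of $B$. A first-order method has neither, and [1] leaves scalable designs for future work.

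The matrices that scale are those with one weight per constraint, or one small block per group of constraints. Fix a partition of the constraints into groups of size at most $b$. Assume that $B$ has full row rank, and put

$$K=BB^\top,\qquad \chi(C)=\operatorname{cond}(C^{1/2}KC^{1/2})^{1/2},\qquad \chi_*=\min_{C\succ0\text{ block-diagonal}}\chi(C).$$

If the best $C$ is supplied, one approximate projection onto the linearized constraints takes $\widetilde O(\chi_*)$ products. Our question is whether the best $C$ can be *found* at a comparable cost.

For $b=1$ this is the optimal scaling problem of Forsythe and Straus [4]. It can be solved by semidefinite programming [8], at a cost of high polynomial degree in $m$. To our knowledge, the best bound with only logarithmic dependence on $m$ is $\widetilde O(\chi_*^3)$ products, due to Jambulapati et al. [6, 7]. They also showed that $\widetilde O(\chi_*)$ would follow from a conjectured width-independent solver for mixed packing–covering semidefinite programs.

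We prove this bound for the scaling of $K$ without the conjecture, extend it to blocks, and show that it is optimal up to logarithms. The algorithm works with the logarithm of the scaling. In that variable, a smoothed log-condition number is convex, and both its curvature and the distance to the optimum are logarithmic *in the operator norm*. Sign descent therefore needs only polylogarithmically many steps.

**Contributions.**

- We compute a block-diagonal $C$ with $\chi(C)\le(1+\varepsilon)\chi_*$ from $\widetilde O(b\chi_*)$ products, without knowing $\chi_*$ (Theorem 1).
- We prove a matching $\Omega(b\chi_*)$ lower bound for adaptive randomized algorithms (Theorem 2).
- We solve positive definite systems and affinely constrained strongly convex problems at the cost attained with the best $C$, plus $\widetilde O(b\chi_*)$ products (Corollary 1).
- We give a single-loop method with local rate $1-\Omega(1/(\chi_*\sqrt\kappa))$ for nonlinear constraints and indefinite Hessians (Theorem 3).

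**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. "Block-diagonal" always refers to the fixed partition, and $\Pi(X)$ is the block-diagonal part of $X$. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. Scalar functions act on symmetric matrices through their eigenvalues. The symbol $\widetilde O$ hides logarithmic factors and treats $\varepsilon$ as a constant. Arithmetic is exact.

## 2 Normalizing the Constraints Does Not Find the Best Correction

In the motivating example of [1], $B=\operatorname{diag}(1000,1)$, and scaling the rows to unit length is optimal. In general this rule guarantees only $\chi(C)\le\min\{\sqrt m\,\chi_*,\chi_*^2\}$ [5, 6].

The following example, adapted from [6], shows that the quadratic loss occurs. Take $n\ge c\ge2$, let $E=\mathbf 1\mathbf 1^\top/n$, and set

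$$K=\begin{bmatrix}I+(c-1)E&0\\0&cI-(c-1)E\end{bmatrix}.$$

The eigenvalues are $1$ and $c$, so $\chi_*\le\sqrt c$. The diagonal entries are at most $2$ in the first half and at least $c/2$ in the second. After normalization, one eigenvalue is at least $c/2$ and another is at most $2/c$. Hence $\chi(C)\ge c/2$.

Now suppose the rows of $B$ arrive with unknown scalings. A scalar penalty can be arbitrarily bad, and normalization squares the best condition number. The method of [7] recovers the best scaling, but at a cost of $\widetilde O(c^{3/2})$ products. The method below needs $\widetilde O(c^{1/2})$.

## 3 Computing the Optimal Block-Diagonal Correction

In this section $K$ is any symmetric matrix, accessed through products $u\mapsto Ku$. We assume $I\preceq K\preceq\chi_0^2I$ for a known $\chi_0$. This bound can be crude, since only its logarithm matters. The definition of $\chi_*$ gives $\chi_*\le\chi_0$ and a block-diagonal $D\succ0$ with

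$$D\preceq K\preceq\chi_*^2D.\tag{1}$$

**The potential.** For $A\succ0$ and a positive even integer $p$, define

$$\Phi(A)=\frac1p\log\operatorname{tr}A^p+\frac1p\log\operatorname{tr}A^{-p},\qquad 
\Gamma(A)=\Pi\!\left(\frac{A^p}{\operatorname{tr}A^p}-\frac{A^{-p}}{\operatorname{tr}A^{-p}}\right).$$

Then

$$\log\operatorname{cond}(A)\le\Phi(A)\le\log\operatorname{cond}(A)+\frac{2\log m}{p}.\tag{2}$$

**The update.** Estimating $\Gamma(A)$ requires solving systems in $A$, which is affordable only if $A$ is already well scaled. We therefore follow the matrices $K+\lambda I$ as $\lambda$ decreases from a large value, and correct the scaling along the way.

Given $\varepsilon,\zeta\in(0,1)$, let $p$ be the smallest even integer with $p\ge8\log(2m)/\varepsilon$, and set

$$\Lambda=1+2\log\chi_0,\qquad \delta=\frac{\varepsilon}{16\Lambda},\qquad \eta=\frac\delta p,\qquad \theta=\frac{\delta^2}{p},$$

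$$T=\left\lceil\frac1\theta\log\frac{16\chi_0^2}{\varepsilon^2}\right\rceil,\qquad 
s=\left\lceil\frac{625}{\delta^2}\Big(\sqrt b+\sqrt{2\log(4mT/\zeta)}\Big)^2\right\rceil .$$

> **Algorithm 1: Matrix-free correction design**
>
> Set $G_0=I$, $\lambda_0=4\chi_0^2/\varepsilon$ and $[\alpha_0,\beta_0]=[\lambda_0,2\lambda_0]$. Write $A_t=G_t(K+\lambda_tI)G_t^\top$. For $t=0,\dots,T-1$:
>
> 1. Let $q$ be the Chebyshev approximation to $1/x$ with $|1-xq(x)|\le\delta/(20p)$ on $[\alpha_t,\beta_t]$.
> 2. Draw a standard Gaussian $Z\in\mathbb R^{m\times s}$. Compute $Y_+=A_t^{p/2}Z$ and $Y_-=q(A_t)^{p/2}Z$.
> 3. Set $W_\pm=\Pi(Y_\pm Y_\pm^\top)/s$ and $\widehat\Gamma=W_+/\operatorname{tr}W_+-W_-/\operatorname{tr}W_-$.
> 4. Set $G_{t+1}=\exp\!\big(-\tfrac\eta2\operatorname{sign}\widehat\Gamma\big)\,G_t$ and $\lambda_{t+1}=e^{-\theta}\lambda_t$.
> 5. Set $\alpha_{t+1}=\tfrac12(\operatorname{tr}W_-)^{-1/p}$ and $\beta_{t+1}=2(\operatorname{tr}W_+)^{1/p}$.
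>
> Return $C=G_T^\top G_T/\beta_T$ and $\widehat\chi=\sqrt{\beta_T/\alpha_T}$.

Every $G_t$ is block-diagonal and invertible. The polynomial in step 1 has degree $O(\sqrt{\beta_t/\alpha_t}\,\log(p/\delta))$.

**Theorem 1 (Near-optimal design).** *Let $l=\log(4m\chi_0/(\varepsilon\zeta))$. With probability at least $1-\zeta$, Algorithm 1 uses*

$$O\big(\chi_*\,(b+l)\,l^8\varepsilon^{-6}\big)$$

*products with $K$, and its output satisfies*

$$\chi(C)\le(1+\varepsilon)\chi_*,\qquad \widehat\chi\le4\chi_*,\qquad \widehat\chi^{-2}I\preceq C^{1/2}KC^{1/2}\prec I .$$

*The remaining work is $O(mb)$ operations per product, counting a $b\times b$ eigendecomposition as $O(b^3)$.*

The proof uses three lemmas. The first shows that $\Phi$ is convex and smooth under rescaling.

**Lemma 1.** *Let $A\succ0$, let $X$ be symmetric and block-diagonal, and put $\varphi(t)=\Phi(e^{tX/2}Ae^{tX/2})$. Then $\varphi'(0)=\langle\Gamma(A),X\rangle$, and $0\le\varphi''(t)\le2p\|X\|^2$ for all $t$.*

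*Proof.* Let $A(t)=e^{tX/2}Ae^{tX/2}$ and $u(t)=\operatorname{tr}A(t)^p$. Since $A'(t)=(XA(t)+A(t)X)/2$, we have $u'=p\operatorname{tr}(A(t)^pX)$. Differentiate again in an eigenbasis of $A(t)$, with eigenvalues $a_i$:

$$u''=p\sum_{i,j}w_{ij}X_{ij}^2,\qquad w_{ij}=\frac{a_i+a_j}{2}\sum_{k=0}^{p-1}a_i^ka_j^{p-1-k}.$$

The polynomial $w_{ij}$ is symmetric and homogeneous of degree $p$, with nonnegative coefficients summing to $p$. The weighted AM–GM inequality gives $w_{ij}\le p(a_i^p+a_j^p)/2$. Hence

$$u''\le p^2\operatorname{tr}(A(t)^pX^2)\le p^2\|X\|^2u .$$

Keeping only the terms $i=j$ and applying Cauchy–Schwarz gives

$$u''\ge p^2\sum_ia_i^pX_{ii}^2\ge (u')^2/u .$$

Thus $0\le(\frac1p\log u)''\le p\|X\|^2$. The second term of $\Phi$ is the same expression for the pair $(A^{-1},-X)$. ∎

The next lemma shows that a suboptimal scaling has a large gradient in trace norm.

**Lemma 2.** *Let $A=G(K+\lambda I)G^\top$, where $\lambda\ge0$ and $G$ is block-diagonal and invertible. If*

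$$2\log\chi_*+\varepsilon/2\le\Phi(A)\le\Lambda,$$

*then $\|\Gamma(A)\|_1\ge4\delta$.*

*Proof.* By (1), the block-diagonal matrix $E=G(D+\lambda I)G^\top$ satisfies $E\preceq A\preceq\chi_*^2E$. Therefore

$$\operatorname{cond}(E)\le\chi_*^2\operatorname{cond}(A)\le e^{2\Lambda}.$$

So we can choose a scalar $c$ for which $X=cI-\log E$ has $\|X\|\le\Lambda$. The matrix $e^{X/2}Ae^{X/2}=e^cE^{-1/2}AE^{-1/2}$ has condition number at most $\chi_*^2$. In the notation of Lemma 1, (2) gives $\varphi(1)\le2\log\chi_*+\varepsilon/4$. By convexity,

$$\varepsilon/4\le\varphi(0)-\varphi(1)\le-\varphi'(0)\le\Lambda\|\Gamma(A)\|_1 .\qquad∎$$

The last lemma controls the sampling error. We use the following bound [16]: with probability at least $1-2e^{-u^2/2}$, all singular values of a standard Gaussian $b\times s$ matrix, $b\le s$, lie within $\sqrt b+u$ of $\sqrt s$.

**Lemma 3.** *Suppose the spectrum of $A_t$ lies in $[\alpha_t,\beta_t]$. Conditionally on the earlier iterations, the following hold with probability at least $1-\zeta/T$:*

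1. *$\|\widehat\Gamma-\Gamma(A_t)\|_1\le\delta$;*
2. *$(\operatorname{tr}W_+)^{1/p}$ and $(\operatorname{tr}W_-)^{-1/p}$ are within a factor $e^{1/8}$ of $\lambda_{\max}(A_t)$ and $\lambda_{\min}(A_t)$, respectively.*

*Proof.* Each block of $W_+$ is the sample covariance of $s$ independent Gaussian vectors, whose covariance is the corresponding block of $A_t^p$. The same holds for $W_-$ with $q(A_t)^p$.

Whiten these vectors and apply the singular value bound with $u=\sqrt{2\log(4mT/\zeta)}$. There are at most $2m$ blocks in total. With probability at least $1-\zeta/T$, each lies between $1-\delta/10$ and $1+\delta/10$ times its expectation, in the semidefinite order. By step 1, $q(A_t)^p$ lies between the same two multiples of $A_t^{-p}$. Hence

$$-\tfrac\delta4\,\Pi(A_t^{\pm p})\preceq W_\pm-\Pi(A_t^{\pm p})\preceq\tfrac\delta4\,\Pi(A_t^{\pm p}).$$

Evaluating this in an eigenbasis of the middle matrix gives

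$$\|W_\pm-\Pi(A_t^{\pm p})\|_1\le\tfrac\delta4\operatorname{tr}A_t^{\pm p}.$$

Normalizing both matrices to unit trace at most doubles the relative error. Adding the errors for the two signs proves the first claim.

For the second claim, note that

$$\tfrac12\|A_t^{\pm p}\|\le\operatorname{tr}W_\pm\le2m\|A_t^{\pm p}\|,\qquad (2m)^{1/p}\le e^{1/8}.\qquad∎$$

*Proof of Theorem 1.* We show by induction that, as long as the events of Lemma 3 occur,

$$\Phi(A_t)\le2\log\chi_*+\tfrac34\varepsilon,\qquad \operatorname{spec}(A_t)\subset[\alpha_t,\beta_t],\qquad \beta_t/\alpha_t\le11\chi_*^2.\tag{3}$$

A union bound then gives (3) for all $t\le T$ with probability at least $1-\zeta$.

*Base step.* We have $\lambda_0I\preceq A_0\preceq(1+\varepsilon/4)\lambda_0I$. Thus $\Phi(A_0)\le\varepsilon/2$ by (2), and (3) holds.

*The potential.* Assume (3) at time $t$, so that $\Phi(A_t)\le\Lambda$. Let $S=\operatorname{sign}\widehat\Gamma$. It is block-diagonal, $\|S\|\le1$, and

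$$\langle\Gamma(A_t),S\rangle\ge\|\widehat\Gamma\|_1-\delta\ge\max\{-\delta,\ \|\Gamma(A_t)\|_1-2\delta\}.$$

Since $e^{-\theta}(K+\lambda_tI)\preceq K+\lambda_{t+1}I\preceq K+\lambda_tI$, decreasing the shift multiplies each ordered eigenvalue by a factor in $[e^{-\theta},1]$. It therefore raises $\Phi$ by at most $\theta$. With Lemma 1 and $p\eta^2=\theta$, we obtain

$$\Phi(A_{t+1})\le\Phi(A_t)-\eta\langle\Gamma(A_t),S\rangle+2\theta .$$

If $\Phi(A_t)\ge2\log\chi_*+\varepsilon/2$, Lemma 2 gives $\eta\langle\Gamma(A_t),S\rangle\ge2\eta\delta=2\theta$, so $\Phi$ does not increase. Otherwise $\Phi$ increases by at most $3\theta\le\varepsilon/4$. In both cases the first part of (3) holds at time $t+1$.

*The spectral interval.* Step 4 changes each extreme eigenvalue by a factor of at most $e^{\eta+\theta}\le e^{1/8}$. Lemma 3 gives

$$2e^{-1/4}\alpha_{t+1}I\preceq A_{t+1}\preceq\tfrac12e^{1/4}\beta_{t+1}I\tag{4}$$

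and $\beta_{t+1}/\alpha_{t+1}\le4e^{1/4}\operatorname{cond}(A_t)\le4e\chi_*^2$. This completes the induction.

*The output.* Since $\lambda_T\le\varepsilon/4$ and $K\succeq I$,

$$e^{-\varepsilon/4}A_T\preceq G_TKG_T^\top\preceq A_T .$$

The matrices $C^{1/2}KC^{1/2}$ and $G_TKG_T^\top/\beta_T$ have the same eigenvalues. By (2) and (3), $\chi(C)^2\le e^\varepsilon\chi_*^2\le(1+\varepsilon)^2\chi_*^2$. By (4), these eigenvalues lie in $(\alpha_T/\beta_T,1)$. Also $\widehat\chi\le\sqrt{11}\,\chi_*$.

*The cost.* By (3), one iteration uses $O(sp\,\chi_*\log(p/\delta))$ products. The stated count follows from

$$p,\ \delta^{-1}=O(l/\varepsilon),\qquad T=O(l^4/\varepsilon^3),\qquad s=O((b+l)l^2/\varepsilon^2),\qquad \log(p/\delta)=O(l).$$

Applying $G_t$ costs $O(mb)$ operations. Steps 3–5 cost $O(mbs)$ per iteration, because $s\ge b$. ∎

**Corollary 1 (Solving with the best correction).** *The following hold with probability at least $1-\zeta$, for any target accuracy $\epsilon$.*

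1. *A positive definite system $Kx=y$ can be solved to relative error $\epsilon$ in the $K$-norm with $O(\chi_*\log(1/\epsilon))+\widetilde O(b\chi_*)$ products with $K$.*
2. *Let $f$ be $L$-smooth and $\ell$-strongly convex, with $\kappa=L/\ell$, and let $B$ have full row rank. Then $\min\{f(x):Bx=y\}$ can be solved to accuracy $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradients and $O(\chi_*\sqrt\kappa\log(1/\epsilon))+\widetilde O(b\chi_*)$ products with $B$ and $B^\top$.*

*Proof.* Run Algorithm 1 with $\varepsilon=1/2$. For the first claim, use conjugate gradients with preconditioner $C$.

For the second, we use the method of Salim et al. [3, Theorem 2]. Given bounds of ratio $\chi$ on the nonzero singular values of the constraint matrix, it needs $O(\sqrt\kappa\log(1/\epsilon))$ gradients and $O(\chi\sqrt\kappa\log(1/\epsilon))$ products. Apply it to $C^{1/2}Bx=C^{1/2}y$ with $\chi=\widehat\chi$. ∎

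**Implication.** Let $\kappa^*=\chi_*^2$ be the best condition number of $K$ under diagonal scaling. We find that scaling, and solve systems in $K$, in time $\widetilde O(\operatorname{nnz}(K)\sqrt{\kappa^*})$. In [6, 7] the exponent of $\kappa^*$ was $3/2$ for finding the scaling and $1$ for solving by normalization. In the constrained problem, the design cost is a lower-order term whenever $b$ is below $\sqrt\kappa$ by a polylogarithmic factor.

## 4 The Design Cost Is Optimal

Larger blocks can only decrease $\chi_*$, but Theorem 1 charges a factor $b$ for them. The next result shows that the full product $b\chi_*$ is necessary. Its proof is in Appendix B.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $b\ge1$ and every $\chi$ sufficiently large in terms of $b$, there is a dimension $m=O(b\chi)$, partitioned into blocks of size $b$, for which the following holds.*

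*Suppose a randomized algorithm makes at most $q$ adaptive products with $K$. Suppose also that, for every $K$ with $I\preceq K\preceq\chi^2I$, it returns with probability at least $1/2$ a block-diagonal $C\succ0$ with $\chi(C)\le1.05\,\chi_*$. Then $q\ge c\,b\chi$.*

These instances have $\chi_*\le\chi$. Theorems 1 and 2 therefore determine the worst-case cost of the design problem up to a factor polylogarithmic in $b\chi$.

## 5 Closed-Form Correction for Nonconvex Problems

We now turn to the local nonconvex setting studied in [1]. Let $f$ and $h$ be twice continuously differentiable near a KKT point $(x^\star,\mu^\star)$. Put

$$\mathcal L=f+\mu^\top h,\qquad H=\nabla^2_{xx}\mathcal L(x^\star,\mu^\star),\qquad B=J_h(x^\star).$$

Assume that $B$ has full row rank and that, for some $0<\ell\le L$,

$$\|H\|\le L,\qquad z^\top Hz\ge\ell\|z\|^2\quad\text{for all }z\in\ker B.\tag{5}$$

Let $\kappa=L/\ell$. The matrix $H$ may be indefinite.

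The design in [1] chooses $M$ so that $H+B^\top MB\succ0$. This can require a large correction even when $B$ is perfectly conditioned. For $H=\begin{bmatrix}\ell&L/2\\L/2&0\end{bmatrix}$ and $B=\begin{bmatrix}0&1\end{bmatrix}$, it forces $M>L\kappa/4$. Our design instead makes the spectrum of the joint primal–dual dynamics real and positive, which is the property that heavy-ball momentum [27] needs.

Suppose that $C\succ0$ and $\chi$ satisfy

$$\chi^{-2}I\preceq C^{1/2}BB^\top C^{1/2}\prec I.\tag{6}$$

> **Algorithm 2: Closed-form accelerated correction**
>
> Set $k_1=2L$, $k_2=16L\chi^2$, $\rho=\dfrac{4\chi\sqrt\kappa-1}{4\chi\sqrt\kappa+1}$ and $\gamma=(1+\rho)^2/k_2$. Starting from $(x_{-1},\mu_{-1})=(x_0,\mu_0)$, iterate
>
> $$\begin{aligned}
> g_t&=\nabla f(x_t)+J_h(x_t)^\top\mu_t,\\
> v_t&=C\,\big(k_2h(x_t)-J_h(x_t)g_t\big),\\
> x_{t+1}&=x_t+\rho^2(x_t-x_{t-1})-\gamma\big(g_t+J_h(x_t)^\top v_t\big),\\
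> \mu_{t+1}&=\mu_t+\rho^2(\mu_t-\mu_{t-1})+\gamma k_1v_t .
> \end{aligned}$$

An iteration uses one gradient, one residual, and three products with the Jacobian or its transpose.

**Theorem 3 (Accelerated local rate without convexification).** *Assume (5) and (6). For every $\rho'\in(\rho,1)$, the iterates of Algorithm 2 started sufficiently close to $(x^\star,\mu^\star)$ satisfy*

$$\|x_t-x^\star\|+\|\mu_t-\mu^\star\|=O\big((\rho')^t\big).$$

*Proof.* The method is the heavy-ball iteration for the $C^1$ field $F(x,\mu)=(g+J_h^\top v,\,-k_1v)$. Both $g$ and $v$ vanish at the KKT point. The derivative there is

$$F'(z,y)=(\dot g+B^\top\dot v,\,-k_1\dot v),\qquad \dot g=Hz+B^\top y,\qquad \dot v=C(k_2Bz-B\dot g).$$

We claim that all $d+m$ eigenvalues of $F'$ lie in $[\ell,k_2]$.

*Reduction to a symmetric matrix.* Let $R_1,R_2$ be the block rows of $F'-\lambda I$. Replace $R_1$ by $R_1'=R_1+B^\top R_2/k_1$. Then replace $R_2$ by $BR_1'-C^{-1}R_2/k_1$. The result is

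$$\begin{bmatrix}H-\lambda I&(1-\lambda/k_1)B^\top\\(k_2-\lambda)B&(\lambda/k_1)Q\end{bmatrix},\qquad Q=C^{-1}-BB^\top\succ0 .$$

For $\lambda\neq0$, a Schur complement shows that $\det(F'-\lambda I)$ is a nonzero constant times $\lambda^m\det S(\lambda)$, where

$$S(\lambda)=H-\lambda I-\frac{(\lambda-k_1)(\lambda-k_2)}{\lambda}\,B^\top Q^{-1}B .$$

*Counting zeros.* We examine $S$ at four points.

- By (5), $S(\ell)$ is positive semidefinite on $\ker B$, which has dimension $d-m$.
- The matrices $S(k_1)=H-k_1I$ and $S(k_2)=H-k_2I$ are negative definite.
- The matrix $S(4L)$ is positive definite on $\operatorname{range}B^\top$, which has dimension $m$. Indeed $Q^{-1}\succeq C$, so for a unit vector $z$ in this range, (6) gives
$$z^\top S(4L)z\ge-5L+\tfrac12(k_2-4L)\chi^{-2}\ge L .$$

The ordered eigenvalues of $S(\lambda)$ are continuous for $\lambda>0$. By the Courant–Fischer theorem, each of the largest $d-m$ vanishes somewhere in $[\ell,k_1)$. Each of the largest $m$ vanishes somewhere in $(k_1,4L)$ and again in $(4L,k_2)$.

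If $j$ eigenvalues vanish at one point, then $S$ has nullity at least $j$ there, and $\det S$ has a zero of order at least $j$. We have therefore found $d+m$ zeros of $\det(F'-\lambda I)$, counted with multiplicity. This proves the claim.

*The rate.* The eigenvalues of the linearized iteration are the roots $\xi$ of

$$\xi^2-(1+\rho^2-\gamma\lambda)\xi+\rho^2=0,\qquad \lambda\in\operatorname{spec}F'.$$

Since $\gamma\ell=(1-\rho)^2$ and $\gamma k_2=(1+\rho)^2$, we have $|1+\rho^2-\gamma\lambda|\le2\rho$. Every root thus has modulus $\rho$. In a suitable norm, the iteration map is a $\rho'$-contraction near its fixed point. ∎

**Implication.** Suppose $x_0$ is close enough to $x^\star$ that $K_0=J_h(x_0)J_h(x_0)^\top$ satisfies $\frac12BB^\top\preceq K_0\preceq2BB^\top$. Run Algorithm 1 once on $K_0$. Then (6) holds for $C/2$ and $\chi=2\widehat\chi\le16\chi_*$. After $\widetilde O(b\chi_*)$ products, Algorithm 2 has local rate

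$$1-\Omega\!\left(\frac1{\chi_*\sqrt\kappa}\right).$$

This has the same order as the convex bound in Corollary 1.

In the two-dimensional example of [1], $H=-I$ and $\ker B=\{0\}$. A diagonal $C$ allows $\kappa=1$ and $\chi$ arbitrarily close to $1$, so the spectral gap $1-\rho$ is close to $0.4$. The gap reported in [1] is about $2\cdot10^{-3}$.

## 6 Conclusion

Finding a near-optimal block-diagonal correction takes $b\chi_*$ products in the worst case, up to logarithmic factors. For small blocks, this is the cost of polylogarithmically many linear solves with the correction already in hand. The computed matrix gives accelerated rates, globally for strongly convex problems with affine constraints and locally for nonconvex problems with nonlinear constraints.

The results require linearly independent constraints. For redundant constraints, such as those in the experiments of [1], weighting becomes the "inner scaling" problem of [7], which Lemma 1 does not cover. The logarithmic factors in Theorem 1 are large, and we report no experiments. The neighborhood and the constant in Theorem 3 depend on the problem.

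## References

1. J. Zhao. Matrix-valued optimism is matrix-valued augmentation: Additive hybrid designs for constrained optimization. arXiv preprint, May 2026.
2. J. Ramirez and S. Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500.
3. A. Salim, L. Condat, D. Kovalev and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. AISTATS, 2022.
4. G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proc. Amer. Math. Soc.*, 1955.
5. A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.*, 1969.
6. A. Jambulapati, J. Li, C. Musco, A. Sidford and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722.
7. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.
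8. Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.
9. R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. *IEEE Trans. Automat. Control*, 1990.
10. M. L. Doğan, A. Ergür and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv preprint, 2025.
11. J. Sherman. Nearly maximum flows in nearly linear time. FOCS, 2013.
12. J. Kelner, Y. T. Lee, L. Orecchia and A. Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. SODA, 2014.
13. D. Carlson, V. Cevher and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. AISTATS, 2015.
14. Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. STOC, 2018.
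15. M. Li, G. L. Miller and R. Peng. Iterative row sampling. FOCS, 2013.
16. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
17. M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
18. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
19. F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.
20. W. Gao, Y.-C. Chu, Y. Ye and M. Udell. Gradient methods with online scaling. COLT, 2025.
21. T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.
22. L. Chen and J. Wei. Accelerated transformed primal dual methods for smooth convex optimization problems with affine equality constraints. arXiv:2611.17026.
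23. R. Zhang, A. Raghunathan, J. Shamma and N. Li. Constrained optimization from a control perspective via feedback linearization. arXiv:2503.12665.
24. K. Liu and J. Hu. Fischer-Burmeister-based multiplier dynamics in inequality-constrained optimization. arXiv:2611.02991.
25. M. Benzi and V. Simoncini. On the eigenvalues of a class of saddle point matrices. *Numer. Math.*, 2006.
26. R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 1955.
27. B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

## Appendix A: Additional Related Work

**Choosing a diagonal scaling.** Explicit diagonal rules are common in primal–dual methods [21]. Multidimensional backtracking [19] and online scaling [20] compete with the best diagonal step sizes for gradient descent, with overheads that can grow polynomially in the dimension. The closest work to Theorem 1 is [6, 7], which treats the weights as linear variables of a semidefinite program.

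**Ingredients of Algorithm 1.** Convexity in the logarithm of a scaling is classical [9], and geodesic convexity of structured preconditioning is developed in [10]. Steepest descent on a soft maximum in the $\ell_\infty$ norm comes from maximum-flow algorithms [11, 12]. Its operator-norm version appears in [13], and operator-norm steps along geodesics appear in [14]. Continuation in a decreasing shift is used for preconditioning in [6, 7], following ideas in [15]. Our contribution is to combine these tools through the operator-norm bounds of Lemmas 1 and 2, so that the number of steps has no polynomial dependence on $\chi_*$ or $m$.

**Lower bounds.** The use of Wishart Schur complements against adaptive queries is due to Braverman et al. [18]. Appendix B adds a determinant potential that tracks a $b$-dimensional kernel, and a reduction to block scaling.

**Primal–dual dynamics.** Feeding $J_h\nabla_x\mathcal L$ into the multiplier update is a feature of predictor–corrector and transformed primal–dual methods [3, 22] and of feedback linearization [23]. Liu and Hu [24] observe that integral feedback can stabilize a problem whose augmented Hessian stays indefinite. Real spectra of modified saddle-point matrices are studied in [25], and our zero count follows the classical argument for overdamped systems [26].

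## Appendix B: Proof of the Lower Bound

Fix $b$, let $m=Nb$, and let $N\to\infty$. All constants are independent of $b$, and only the required size of $N$ depends on it. The instance has a random $b$-dimensional bottom eigenspace. We show that knowing this space improves the scaling by a constant factor, and that $10^{-6}m$ products reveal too little about it.

**The instance.** Let $P=\frac1N\mathbf 1\mathbf 1^\top\otimes I_b$, the projector onto vectors whose $N$ blocks are equal. Note that $\Pi(P)=I/N$. Let $\mathcal H=\ker P$, which has dimension $n=m-b$.

In an orthonormal basis of $\mathcal H$, let $X$ be a standard Gaussian $n\times(n-b)$ matrix. Put $W=XX^\top/m$, extended by zero on the range of $P$. Its kernel $\mathcal V$ within $\mathcal H$ is a uniformly random subspace of dimension $b$.

Rudelson and Vershynin [17] proved that a standard Gaussian $n\times n'$ matrix with $n\ge n'$ satisfies

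$$\Pr\big[\sigma_{\min}\le u(\sqrt n-\sqrt{n'-1})\big]\le(c_1u)^{n-n'+1}+e^{-c_2n}$$

for absolute constants $c_1,c_2>0$. We combine this with the bound from [16] and with $\sqrt n-\sqrt{n-b-1}\ge b/(2\sqrt n)$. This gives an absolute $a\in(0,1)$ such that, for large $N$, with probability at least $0.99$,

$$\text{all nonzero eigenvalues of }W\text{ lie in }[a/N^2,\,5].\tag{7}$$

Set $r=10^6$, $\tau=a/(rN^2)$ and

$$K=rP+W+\tau I .$$

Under (7),

$$rP\preceq K\preceq rP+6I,\qquad \tau^{-1}P_{\mathcal V}\preceq K^{-1}\preceq\tau^{-1}(P_{\mathcal V}+I/r).\tag{8}$$

Moreover $I\preceq K/\tau\preceq(c_3N)^2I$, where $c_3^2=r(r+6)/a$. We take $N=\lfloor\chi/c_3\rfloor$ and give the algorithm $K/\tau$. Below we use the identity

$$\chi(C)^2=\|C^{1/2}KC^{1/2}\|\,\|C^{-1/2}K^{-1}C^{-1/2}\| .$$

**Step 1: A scaling that knows $\mathcal V$.** We may realize $\mathcal V$ as the range of $(I-P)Z$, where $Z$ is a standard Gaussian $m\times b$ matrix with square blocks $Z_1,\dots,Z_N$. Since $Z^\top Z/m\to I$ and $\|PZ\|^2/m\to0$, we have $\|P_{\mathcal V}-ZZ^\top/m\|\to0$, all in probability.

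Let $x$ be a uniformly chosen eigenvalue of $Z_1Z_1^\top/b$. The first three Wishart moments are

$$\mathbb Ex=1,\qquad \mathbb Ex^2=2+1/b,\qquad \mathbb Ex^3=5+6/b+4/b^2 .$$

Hence $\mathbb E(1-x)^2=1+1/b$ and $\mathbb E[(1-x)^2(1+x)]\le3(1+1/b)^2$. By Cauchy–Schwarz and $(1+\sqrt x)^2\le2(1+x)$,

$$2-2\,\mathbb E\sqrt x=\mathbb E(1-\sqrt x)^2\ge\frac{\big(\mathbb E(1-x)^2\big)^2}{\mathbb E[(1-x)^2(1+\sqrt x)^2]}\ge\frac16 .$$

Thus $\mathbb E\sqrt x\le11/12$.

Let $\psi(x)$ be $\sqrt x$ clipped to $[1/200,200]$, and let $C$ have blocks $C_i=\psi(Z_iZ_i^\top/b)$. By rotation invariance, $\mathbb EC_i$ and $\mathbb E[Z_i^\top C_i^{-1}Z_i]$ are multiples of the identity. The law of large numbers gives

$$\|C^{1/2}PC^{1/2}\|=\Big\|\frac1N\sum_iC_i\Big\|\to\mathbb E\,\psi(x),$$

$$\|C^{-1/2}P_{\mathcal V}C^{-1/2}\|=\Big\|\frac1{Nb}\sum_iZ_i^\top C_i^{-1}Z_i\Big\|+o(1)\to\mathbb E\,\frac{x}{\psi(x)} .$$

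Since $\psi(x)\le\sqrt x+1/200$ and $x/\psi(x)\le\sqrt x+x/200$, both limits are below $0.922$. The identity terms in (8) add at most $1200/r$ to each normalized factor. So under (7), except with probability $o(1)$,

$$\chi_*^2\le0.86\,r/\tau .\tag{9}$$

**Step 2: Few products reveal little about $\mathcal V$.** Fix the algorithm's random seed, and suppose it makes at most $q=\lfloor10^{-6}m\rfloor$ products. Since $P$ and $\tau$ are known, we may assume that it multiplies $W$ by exactly $q$ orthonormal vectors $u_1,\dots,u_q\in\mathcal H$.

Let $\mathcal H_t=\mathcal H\cap\{u_1,\dots,u_t\}^\perp$. Let $\Sigma_t$ be the Schur complement of $W|_{\mathcal H}$ on $\mathcal H_t$, obtained by eliminating $u_1,\dots,u_t$. We claim that, given the first $t$ answers, $m\Sigma_t$ has the law of $X_tX_t^\top$ for a standard Gaussian $(n-t)\times(n-b-t)$ matrix $X_t$.

The claim holds at $t=0$. For the induction step, note that given the past, observing $Wu_{t+1}$ is equivalent to observing $\Sigma_tu_{t+1}$. Choose a basis of $\mathcal H_t$ that starts with $u_{t+1}$. Let $y^\top$ be the first row of $X_t$, and let $X'$ hold the other rows. The observation depends only on $(y,X'y)$, whereas

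$$m\Sigma_{t+1}=X'\big(I-yy^\top/\|y\|^2\big)X'^\top .$$

This matrix is independent of $(y,X'y)$ and has the required law, which proves the claim.

The kernel of $\Sigma_t$ is $\mathcal V_t=P_{\mathcal H_t}\mathcal V$. By the claim, given the first $t$ answers, it is a uniform $b$-dimensional subspace of $\mathcal H_t$.

Let the columns of $V$ be an orthonormal basis of $\mathcal V$, and put $\Delta_t=\det(V^\top P_{\mathcal H_t}V)$. Then $\Delta_0=1$, and the matrix determinant lemma gives

$$\Delta_{t+1}=\Delta_t(1-\omega_t),\qquad \omega_t=\|P_{\mathcal V_t}u_{t+1}\|^2 .$$

Whatever the algorithm does, $\omega_t$ has the $\operatorname{Beta}(b/2,(n-t-b)/2)$ distribution. For large $N$,

$$\mathbb E[-\log\Delta_q]\le\sum_{t<q}\mathbb E\frac{\omega_t}{1-\omega_t}=\sum_{t<q}\frac{b}{n-t-b-2}\le2\cdot10^{-6}\,b .$$

Let $\vartheta_1,\dots,\vartheta_b$ be the principal angles between $\mathcal V$ and $\mathcal V_q$. Then $\Delta_q=\prod_i\cos^2\vartheta_i$, so $\sum_i\sin^2\vartheta_i\le-\log\Delta_q$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.9$,

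$$\|P_{\mathcal V}-P_{\mathcal V_q}\|_1=2\sum_i\sin\vartheta_i\le2b\sqrt{2\cdot10^{-5}}\le0.01\,b .\tag{10}$$

**Step 3: The output is suboptimal.** Normalize the output $C$ so that $\operatorname{tr}C=m$. Since $P$ has rank $b$ and $\Pi(P)=I/N$,

$$\|C^{1/2}KC^{1/2}\|\ge r\operatorname{tr}(CP)/b=r .$$

Let $E$ be $C^{-1}$ with its eigenvalues capped at $2$. The inequality $\min\{1/x,2\}\ge2-x$ gives $\operatorname{tr}E\ge m$.

Given the answers, $E$ is fixed and $\mathcal V_q$ is uniform in $\mathcal H_q$. Thus $\operatorname{tr}(EP_{\mathcal V_q})/b$ is an average of $b$ bounded quadratic forms in uniform unit vectors. Its conditional variance is $O(1/m)$, and for large $N$ its conditional mean is

$$\frac{\operatorname{tr}(EP_{\mathcal H_q})}{n-q}\ge\frac{m-2(q+b)}{m}\ge0.999 .$$

It therefore exceeds $0.99$ with probability $1-o(1)$.

We have $\|E-I\|\le1$, and $P_{\mathcal V}-P_{\mathcal V_q}$ has trace zero. So (10) gives $\operatorname{tr}(EP_{\mathcal V})/b\ge0.98$. By (8),

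$$\|C^{-1/2}K^{-1}C^{-1/2}\|\ge\frac{\operatorname{tr}(C^{-1}P_{\mathcal V})}{\tau b}\ge\frac{0.98}{\tau}.$$

Combining these bounds with (9), we find that with probability at least $0.89-o(1)$ the instance is admissible and

$$\chi(C)^2\ge0.98\,r/\tau>1.05^2\chi_*^2 .$$

This holds for every seed. Averaging over seeds gives an admissible instance on which the algorithm fails with probability greater than $1/2$. Hence more than $\lfloor10^{-6}Nb\rfloor$ products are necessary, and this number is at least $c\,b\chi$ for an absolute $c>0$. ∎
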